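# RECOVERING UPPER CURVATURE BOUNDS FROM THE PARAMETER OF UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a geodesic space, let $C(r)$ be the best parameter in the inequality of 2-uniform convexity for triples of diameter at most $r$. We prove that $3(1-C(r))/r^2$ always has a limit in $[0,\infty]$ as $r\to0$. A finite limit is the least $\kappa\ge0$ such that all triangles below some fixed size satisfy the CAT($\kappa$) inequality, and the limit is infinite if there is no such $\kappa$. This is a sharp converse to Ohta's estimate, and it needs to be checked only along one sequence of scales. For $p$-uniformly convex metric spaces the conclusion is global, and we also prove a quantitative estimate from a single scale. As an application, in a complete 2-uniformly convex space with finite limit, the proximal point algorithm is minimizing for all nonsummable step sizes, without a diameter bound.

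*2020 Mathematics Subject Classification.* 53C23, 51F99, 47J25.

*Key words and phrases.* $p$-uniformly convex metric space, CAT($\kappa$)-space, metric differential, proximal point algorithm.

## 1. Introduction

In a Hilbert space, the sides of a triangle determine its medians. If $m$ is the midpoint of $x$ and $y$, then

$$d(z,m)^2=\tfrac12d(z,x)^2+\tfrac12d(z,y)^2-\tfrac14d(x,y)^2 .$$

The 2-uniformly convex metric spaces [14] are obtained by weakening this identity to

$$d(z,m)^2\le\tfrac12d(z,x)^2+\tfrac12d(z,y)^2-\tfrac C4d(x,y)^2 \tag{1.1}$$

with a parameter $0<C\le1$. For other exponents, see [10, 13].

Choi and Ji [5] studied the proximal point algorithm in these spaces, and the parameter plays a visible role in their results. For $C=1$ the space is CAT(0), and nonsummable step sizes suffice, as in [2]. For $C<1$ they assume a bounded diameter and step sizes whose averages tend to infinity. In one of their examples, due to Ohta [14], the parameter depends on the size of the space: a CAT($\kappa$)-space with $\kappa>0$ and small diameter $r$ has parameter

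$$\sqrt\kappa\,r\cot(\sqrt\kappa\,r)=1-\tfrac\kappa3r^2+O(r^4). \tag{1.2}$$

The improvement of the parameter on small balls is also used in the study of splitting methods [11]. This leads to the following question.

*If the parameter tends to 1 on small sets as fast as in (1.2), must the curvature be at most $\kappa$?*

The answer cannot be read off from the definitions. The CAT($\kappa$) inequality allows an error in the median identity comparable to the squared area of the triangle. The condition above allows an error of order $r^2d(x,y)^2$, which is much larger for nearly degenerate triangles.

Upper curvature bounds have been characterized in several other ways. Berg and Nikolaev [3] used the quadrilateral inequality, and Kell [7] used Busemann convexity together with conditions on projections and tangent cones. Lytchak and Wenger [12] and Stadler and Wenger [16] used isoperimetric inequalities, with local and stable versions in [16]. We have not found a converse to (1.2) in the literature.

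Our aim is to answer the question affirmatively. Let $C(r)$ be the best parameter for triples of diameter at most $r$. For every geodesic space and every $\kappa\ge0$, we show that

$$\liminf_{r\to0}\frac{1-C(r)}{r^2}\le\frac\kappa3$$

holds if and only if all triangles below some fixed size satisfy the CAT($\kappa$) inequality (Theorem 4.4). Completeness, local compactness and extendability of geodesics are not assumed. The constant $1/3$ is exact, and no weaker rate of decay implies a curvature bound (Example 2.4). In particular there is a gap: either $C(r)=1$ for all small $r$, or $1-C(r)\ge cr^2$ for some $c>0$ and all small $r$.

The proof uses the hypothesis at a scale $r$ in two ways. Quadrilaterals of width comparable to $r$ show that geodesics depend on their endpoints in a Lipschitz manner. Arbitrarily thin triangles of length comparable to $r$ then give a maximum principle on ruled surfaces, which produces the sharp constant.

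Section 2 introduces $C(r)$ and gives examples and elementary inequalities. Section 3 transfers information from one scale to larger ones. The main theorem is proved in Section 4, and Section 5 applies it to the proximal point algorithm.

## 2. The local parameter of a geodesic space

We write $|xy|=d(x,y)$. Geodesics are minimizing and have constant speed. A *geodesic space* is a metric space, not necessarily complete, in which any two points are joined by a geodesic. For $p\ge2$, it is *$p$-uniformly convex with parameter $C\in(0,1]$* if

$$|z\gamma(t)|^p\le(1-t)|zx|^p+t|zy|^p-Ct(1-t)|xy|^p,\qquad t\in[0,1], \tag{2.1}$$

for all $x,y,z$ and every geodesic $\gamma:[0,1]\to M$ from $x$ to $y$.

**Definition 2.1.** Let $M$ be a geodesic space and $r>0$. We denote by $C(r)=C_M(r)$ the largest real number $C\le1$ such that (2.1) holds with $p=2$ whenever $\{x,y,z\}$ has diameter at most $r$. If there is no such number, $C(r)=-\infty$. We put $\varepsilon(r)=1-C(r)$.

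The function $\varepsilon$ is nonnegative and nondecreasing. For $\kappa>0$ put $\operatorname{sn}_\kappa(s)=\sin(\sqrt\kappa s)/\sqrt\kappa$, and put $\operatorname{sn}_0(s)=s$. Let $\operatorname{cs}_\kappa=\operatorname{sn}_\kappa'$ and $\operatorname{ct}_\kappa=\operatorname{cs}_\kappa/\operatorname{sn}_\kappa$. Our conventions for CAT($\kappa$)-spaces are those of [4].

**Example 2.2.** A geodesic space is CAT(0) if and only if $C(r)=1$ for all $r$. In a normed space $C(r)$ does not depend on $r$, and it equals 1 only for an inner product norm.

**Example 2.3** ([14]). Let $\kappa\ge0$ and $\sqrt\kappa\,r<\pi/2$. If every triangle with sides at most $r$ satisfies the CAT($\kappa$) inequality, then

$$C(r)\ge r\operatorname{ct}_\kappa(r). \tag{2.2}$$

Indeed, in a comparison triangle, the distance $\bar\rho$ from a vertex to a point moving with unit speed on the opposite side satisfies $\bar\rho\le r$ and

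$$(\bar\rho^2/2)''=\bar\rho'^2+(1-\bar\rho'^2)\,\bar\rho\operatorname{ct}_\kappa(\bar\rho)\ge r\operatorname{ct}_\kappa(r).$$

**Example 2.4.** Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(r)/r^2\to\infty$ as $r\to0$. Choose $0<D_n\le1/(2n)$ such that $nr^2\le\omega(r)$ for $r\le D_n$. Let $Y_n$ be a closed ball of diameter $D_n$ in the 2-sphere of curvature $n$. Identify the centers of all the $Y_n$ to one point $o$, and call the resulting compact space $Y$.

Consider $\rho=|z\gamma(\cdot)|$ for a unit speed geodesic $\gamma$, and suppose $\rho\le r$. On a part of $\gamma$ inside $Y_n$ we have $\rho=c+\rho_0$, where $c\ge0$ and $\rho_0$ is the distance from a point of $Y_n$. Since $\rho_0$ is convex,

$$(\rho^2/2)''\ge(\rho_0^2/2)''\ge1-n\min\{r,D_n\}^2\ge1-\min\{\omega(r),\tfrac14\}.$$

When $\gamma$ passes through $o$, the derivative of $\rho$ can only jump upwards. Hence $Y$ is 2-uniformly convex and $\varepsilon(r)\le\omega(r)$ for all $r$. However, no neighborhood of $o$ is CAT($\kappa$) for any $\kappa$.

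**Lemma 2.5.** *In a $p$-uniformly convex space, balls are convex, and geodesics are unique and depend continuously on their endpoints.*

*Proof.* Convexity of balls follows from (2.1). Let $y,y'$ be the points with parameter $t$ on geodesics from $a$ to $b$ and from $a'$ to $b'$, where $|aa'|,|bb'|\le\delta$. Both points are within $t|ab|+3\delta$ of $a$ and within $(1-t)|ab|+3\delta$ of $b$. A midpoint $q$ of $y,y'$ satisfies $|aq|\ge t|ab|$ or $|bq|\ge(1-t)|ab|$. In either case (2.1) gives

$$\tfrac C4|yy'|^p\le(|ab|+3\delta)^p-|ab|^p .\qquad\square$$

For $C=1$, parts (ii) and (iii) of the next lemma are known consequences of Reshetnyak's quadrilateral comparison; see [9, 17]. The proof of (ii) follows [17].

**Lemma 2.6.** *Let $M$ be a geodesic space with $C=C(r)\ge0$, and let $m$ be the midpoint of a geodesic from $a$ to $b$.*

(i) *If $\{a,m,y\}$ and $\{b,m,y\}$ have diameter at most $r$, then*
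$$|ya|^2+|yb|^2\ge\tfrac12|ab|^2+2C|ym|^2 .$$

(ii) *If $\{a,b,a',b'\}$ has diameter at most $r$, then*
$$|a'b|^2+C|ab'|^2\le|aa'|^2+|bb'|^2+2|ab||a'b'| .$$

(iii) *If in addition $m'$ is the midpoint of a geodesic from $a'$ to $b'$, then*
$$|mm'|^2\le\tfrac12|aa'|^2+\tfrac12|bb'|^2-\tfrac14\big(|ab|-|a'b'|\big)^2+\tfrac34\varepsilon(r)r^2 .$$

*Proof.* (i) The function $F(q)=|qa|^2+|qb|^2$ attains its minimum $\frac12|ab|^2$ at $m$. Applying (2.1) along a geodesic from $m$ to $y$, we get

$$F(m)\le(1-t)F(m)+tF(y)-2Ct(1-t)|ym|^2 .$$

Subtract $F(m)$, divide by $t$ and let $t\to0$.

(ii) Let $q$ be the point with parameter $t\in(0,1)$ on a geodesic from $a$ to $b'$. By the triangle inequality,

$$t(1-t)|a'b|^2\le(1-t)|bq|^2+t|a'q|^2 .$$

Estimating both terms on the right by (2.1) gives

$$|a'b|^2+C|ab'|^2\le|aa'|^2+|bb'|^2+\tfrac{1-t}{t}|ab|^2+\tfrac{t}{1-t}|a'b'|^2 .$$

Take the infimum over $t$.

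(iii) Since $C\ge0$, we have $|ma'|,|mb'|\le r$. Three applications of (2.1) give

$$|mm'|^2\le\tfrac14\big(|aa'|^2+|bb'|^2+|a'b|^2+|ab'|^2\big)-\tfrac C4\big(|ab|^2+|a'b'|^2\big).$$

After inserting (ii), we obtain the assertion with the error term $\frac14\varepsilon(r)(|ab'|^2+|ab|^2+|a'b'|^2)$, which is at most $\frac34\varepsilon(r)r^2$. $\square$

## 3. Uniform convexity from a single scale

In this section $M$ is $p$-uniformly convex, with arbitrary exponent and parameter. We use this assumption only through Lemma 2.5. Fix $z\in M$, and let $\sigma_x:[0,1]\to M$ be the geodesic from $z$ to $x$. Fix $0<r\le R$ such that

$$\mu:=\varepsilon(r)\frac{R^2}{r^2}\le\frac1{300}, \tag{3.1}$$

and put $N=\lceil4R/r\rceil$. Then $C(r)>0$, $N\le5R/r$ and

$$\varepsilon(r)N^2\le25\mu\le\tfrac1{12}. \tag{3.2}$$

**Lemma 3.1.** *Suppose that $|zx|,|zy|\le R$ and $|xy|\le r/4$. Then for $\tau=i/N$, $0\le i\le N$,*

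$$|\sigma_x(\tau)\sigma_y(\tau)|\le\frac r4\sqrt{\tau(2-\tau)} .$$

*Proof.* Put $x_i=\sigma_x(i/N)$, $y_i=\sigma_y(i/N)$ and $w_i=|x_iy_i|$. Assume first that $\max_iw_i\le r/2$. The points $x_{i\pm1},y_{i\pm1}$ then form a set of diameter at most $r$, and Lemma 2.6(iii) gives

$$w_i^2\le\tfrac12(w_{i-1}^2+w_{i+1}^2)+\tfrac34\varepsilon(r)r^2 .$$

Thus the sequence $w_i^2-\frac34\varepsilon(r)r^2\,i(N-i)$ is convex. Since $w_0=0$, (3.2) yields

$$w_i^2\le\tau|xy|^2+\tfrac34\varepsilon(r)r^2N^2\tau(1-\tau)\le\frac{r^2}{16}\,\tau(2-\tau).$$

This is the assertion, and it implies $\max_iw_i\le r/4$.

To remove the assumption, replace $y$ by a point moving along the geodesic from $x$ to $y$. By Lemma 2.5, this point stays within $R$ of $z$, and $\max_iw_i$ varies continuously. The maximum starts at $0$ and takes no value in $(r/4,r/2]$. Hence it never exceeds $r/4$. $\square$

**Theorem 3.2.** *Let $M$ be $p$-uniformly convex, and let $0<r\le R$ satisfy (3.1). If $|zx|,|zy|\le R$ and $|xy|\ge r$, then the midpoint $m$ of $x,y$ satisfies*

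$$|zm|^2\le\tfrac12|zx|^2+\tfrac12|zy|^2-\tfrac14(1-2000\mu)|xy|^2 . \tag{3.3}$$

*Proof.* We first prove (3.3) when $r/5\le|xy|\le r/4$. Keep the notation of the preceding proof, and let $m_i$ be the midpoint of $x_i,y_i$. By Lemma 3.1, we may apply Lemma 2.6(iii) to $x_i,y_i,x_{i+1},y_{i+1}$. This gives

$$|m_im_{i+1}|^2\le\frac{|zx|^2+|zy|^2}{2N^2}-\tfrac14(w_{i+1}-w_i)^2+\tfrac34\varepsilon(r)r^2 .$$

We have $|zm|^2\le N\sum_i|m_im_{i+1}|^2$ and $|xy|^2\le N\sum_i(w_{i+1}-w_i)^2$. Therefore

$$|zm|^2\le\tfrac12|zx|^2+\tfrac12|zy|^2-\tfrac14|xy|^2+\tfrac34\varepsilon(r)r^2N^2 .$$

By (3.2) and $r\le5|xy|$, the last term is at most $\frac{1875}{4}\mu|xy|^2$.

Now let $|xy|\ge r$ and $k=\lceil4|xy|/r\rceil$. Divide the geodesic from $x$ to $y$ by points $q_0,\dots,q_{2k}$ into pieces of equal length $h$. Then $r/5\le2h\le r/4$ and $|zq_j|\le R$. By the first case, the sequence $|zq_j|^2-(1-2000\mu)j^2h^2$ is convex. Comparing its values at $j=0,k,2k$ gives (3.3). $\square$

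*Remark* 3.3. A defect $\varepsilon$ at scale $r$ thus keeps $M$ close to CAT(0) on scales much smaller than $r/\sqrt\varepsilon$. Convex balls in a sphere show that this range has the correct order. Local-to-global theorems for approximate comparison at a fixed scale appear in the mesoscopic curvature theory of Delzant and Gromov [6], where the model curvature is negative.

## 4. Upper curvature bounds

In Lemmas 4.1–4.3 we assume that $M$ is 2-uniformly convex and has diameter at most $D$, and that $\kappa\ge0$ satisfies

$$\kappa D^2<\frac1{100},\qquad\liminf_{r\to0}\frac{\varepsilon(r)}{r^2}\le\frac\kappa3 . \tag{4.1}$$

Since $\varepsilon$ is nondecreasing, $C(r)\to1$ as $r\to0$.

Fix $z\in M$ and a unit speed geodesic $\gamma:[0,\ell]\to M$ that does not meet $z$. The function $\rho(t)=|z\gamma(t)|$ is 1-Lipschitz, its minimum $\rho_*$ is positive, and $\rho^2$ is convex. Put

$$\Omega=\{(s,t):0<t<\ell,\ 0<s<\rho(t)\},\qquad\Phi(s,t)=\sigma_{\gamma(t)}\big(s/\rho(t)\big)\quad\text{on }\overline\Omega .$$

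We shall use Kirchheim's theorem [8]. It states that a Lipschitz map $\Phi$ from an open subset of $\mathbb R^2$ into a metric space is *metrically differentiable* at almost every point $P$. That is, there is a seminorm $\|\cdot\|_P$ such that

$$|\Phi(P+\xi)\Phi(P+\zeta)|=\|\xi-\zeta\|_P+o(|\xi|+|\zeta|).$$

**Lemma 4.1.** *The map $\Phi$ is Lipschitz. There is a bounded measurable function $w\ge0$ on $\Omega$ such that, for almost every $(s,t)$,*

$$\|(\alpha,\beta)\|_{(s,t)}^2=\alpha^2+w(s,t)^2\beta^2\qquad(\alpha,\beta\in\mathbb R) \tag{4.2}$$

*and, with $\tau=s/\rho(t)$,*

$$w(s,t)^2+\tau^2\rho'(t)^2\le\tau(2-\tau). \tag{4.3}$$

*Proof.* By (4.1), condition (3.1) holds with $R=D$ for arbitrarily small $r$. Divide the geodesic between any two points $x,y$ into $\lceil4|xy|/r\rceil$ equal pieces, and apply Lemma 3.1 to each piece. For $\tau=i/N$ we obtain

$$|\sigma_x(\tau)\sigma_y(\tau)|\le(|xy|+r/4)\sqrt{\tau(2-\tau)} .$$

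Letting $r\to0$ gives

$$|\sigma_x(\tau)\sigma_y(\tau)|\le|xy|\sqrt{\tau(2-\tau)},\qquad\tau\in[0,1]. \tag{4.4}$$

In particular, $\Phi$ is Lipschitz.

Let $P$ be a point of metric differentiability. Apply Lemma 2.6(ii) to the images of the vertices of a parallelogram shrinking to $P$. Since $C(r)\to1$, we get

$$\|\xi+\zeta\|_P^2+\|\xi-\zeta\|_P^2\le2\|\xi\|_P^2+2\|\zeta\|_P^2 .$$

Substituting $\xi+\zeta$ and $\xi-\zeta$ for $\xi$ and $\zeta$ gives the opposite inequality. Hence $\|\cdot\|_P^2$ is a quadratic form.

The curves $s\mapsto\Phi(s,t)$ have unit speed, so $\|(1,0)\|_P=1$. Also $|z\Phi(s,t)|=s$, so $\|(\alpha,\beta)\|_P\ge|\alpha|$. Thus $\|(\alpha,\beta)\|_P^2-\alpha^2$ is a nonnegative quadratic form vanishing at $(1,0)$, which proves (4.2). Finally, (4.3) follows by applying (4.4) to the curve $t\mapsto\Phi(\tau\rho(t),t)=\sigma_{\gamma(t)}(\tau)$. $\square$

The next lemma upgrades the rough bound (4.3) to a sharp comparison.

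**Lemma 4.2.** *For almost every $(s,t)\in\Omega$,*

$$w(s,t)\le\sqrt{1-\rho'(t)^2}\;\frac{\operatorname{sn}_\kappa(s)}{\operatorname{sn}_\kappa(\rho(t))} . \tag{4.5}$$

*Proof.* Fix $k>\kappa$ with $kD^2<1/100$, a number $\eta\in(0,D)$, and an open interval $I\subset(0,\ell)$. Put

$$\phi(s)=\operatorname{sn}_k(s+\eta),\qquad\Omega_I=\{(s,t)\in\Omega:t\in I\},\qquad V=\operatorname*{ess\,sup}_{\Omega_I}\frac{w(s,t)}{\phi(s)} .$$

The function $\phi$ is positive and increasing on $[0,D]$, so $V<\infty$. We claim that

$$V\le\operatorname*{ess\,sup}_{t\in I}\frac{\sqrt{1-\rho'(t)^2}}{\phi(\rho(t))} . \tag{4.6}$$

We may assume that $V>0$. Equip $\Omega_I$ with the Riemannian metric $ds^2+V^2\phi(s)^2dt^2$. This is locally the sphere of curvature $k$, with polar coordinates $(s+\eta,Vt)$. For each $q\in M$, the Lipschitz function $|q\Phi(\cdot)|$ has gradient of norm at most 1 almost everywhere, by (4.2). It is therefore 1-Lipschitz for the path metric of $\Omega_I$. Consequently $|\Phi(P)\Phi(Q)|$ is at most the length of any path from $P$ to $Q$ in $\Omega_I$.

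Since $r\operatorname{ct}_k(r)=1-kr^2/3+O(r^4)$, (4.1) provides arbitrarily small $r$ with $C(r)>r\operatorname{ct}_k(r)$. For such an $r$, choose $0<h<r$ so close to $r$ that

$$\vartheta:=\frac{h\operatorname{ct}_k(h)}{C(r)}<1 .$$

Let $(s,t)\in\Omega_I$ be a point at which (4.2) holds and $h<s<\rho(t)-h$. Put

$$a=\Phi(s-h,t),\qquad m=\Phi(s,t),\qquad b=\Phi(s+h,t),\qquad y=\Phi(s,t+\delta).$$

For small $\delta$, the spherical segments from $(s\pm h,t)$ to $(s,t+\delta)$ lie in $\Omega_I$. By the law of cosines, their lengths $l_\pm$ satisfy

$$\operatorname{cs}_k(l_\pm)=\operatorname{cs}_k(h)-k\,\phi(s)\phi(s\pm h)\big(1-\cos(V\delta)\big).$$

Hence

$$l_\pm^2=h^2+\frac{h}{\operatorname{sn}_k(h)}\,\phi(s)\phi(s\pm h)V^2\delta^2+o(\delta^2).$$

Using $\phi(s+h)+\phi(s-h)=2\operatorname{cs}_k(h)\phi(s)$, we obtain

$$|ya|^2+|yb|^2\le l_-^2+l_+^2=2h^2+2h\operatorname{ct}_k(h)V^2\phi(s)^2\delta^2+o(\delta^2).$$

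On the other hand, $m$ is the midpoint of $a,b$, and $h<r$. For small $\delta$, Lemma 2.6(i) therefore gives

$$|ya|^2+|yb|^2\ge2h^2+2C(r)\,w(s,t)^2\delta^2+o(\delta^2).$$

It follows that $w(s,t)/\phi(s)\le\sqrt\vartheta\,V$.

Since $\vartheta<1$, the number $V$ equals the essential supremum of $w/\phi$ over the two boundary layers $s\le h$ and $s\ge\rho(t)-h$. By (4.3), we have $w^2\le2h/\rho_*$ on the first layer and $w^2\le1-\rho'^2+2h/\rho_*$ on the second. As $\phi\ge\phi(0)>0$, letting $r$, and hence $h$, tend to $0$ proves (4.6).

Now let $\eta\to0$ and $k\to\kappa$ along sequences. Almost everywhere in $\Omega_I$ we get

$$w(s,t)\le\operatorname{sn}_\kappa(s)\,\operatorname*{ess\,sup}_{I}\frac{\sqrt{1-\rho'^2}}{\operatorname{sn}_\kappa(\rho)} .$$

Since $\rho^2$ is convex and positive, the right derivative of $\rho$ is continuous outside a countable set. Applying the last estimate to all intervals with rational endpoints yields (4.5). $\square$

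The following argument is a variational form of Alexandrov's method of development; see [1].

**Lemma 4.3.** *The space $M$ is CAT($\kappa$).*

*Proof.* We omit the subscript $\kappa$. Let $\chi$ be Lipschitz on $[0,\ell]$, positive in the interior and zero at the endpoints. Put $\psi=\operatorname{sn}(\rho)\chi$. For small $\lambda>0$, the Lipschitz curve

$$t\mapsto\Phi(\rho(t)-\lambda\psi(t),t)$$

joins $\gamma(0)$ to $\gamma(\ell)$, so its length is at least $\ell$. By Fubini's theorem, for almost every such $\lambda$, (4.2) and (4.5) hold at $(\rho(t)-\lambda\psi(t),t)$ for almost every $t$. Hence

$$\begin{aligned}\ell&\le\int_0^\ell\Big((\rho'-\lambda\psi')^2+(1-\rho'^2)\frac{\operatorname{sn}^2(\rho-\lambda\psi)}{\operatorname{sn}^2(\rho)}\Big)^{1/2}dt\\&=\ell-\lambda\int_0^\ell\big(\rho'\psi'+(1-\rho'^2)\operatorname{ct}(\rho)\psi\big)\,dt+O(\lambda^2).\end{aligned}$$

Put $g(t)=\int_0^{\rho(t)}\operatorname{sn}(s)\,ds$. Then $g'=\operatorname{sn}(\rho)\rho'$ and $\operatorname{cs}(\rho)=1-\kappa g$. Substituting $\psi=\operatorname{sn}(\rho)\chi$ and letting $\lambda\to0$, we find

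$$\int_0^\ell\big(g'\chi'+(1-\kappa g)\chi\big)\,dt\le0 . \tag{4.7}$$

By adding a small multiple of $t(\ell-t)$, we extend (4.7) to all nonnegative Lipschitz $\chi$ vanishing at the endpoints.

Define $\bar\rho$ and $\bar g$ in the same way for the comparison triangle of $z,\gamma(0),\gamma(\ell)$ in the model plane of curvature $\kappa$. Then $\bar g''+\kappa\bar g=1$, so $\bar g$ satisfies (4.7) with equality. Subtracting and taking $\chi=(g-\bar g)^+$ gives

$$\int_0^\ell\chi'^2\,dt\le\kappa\int_0^\ell\chi^2\,dt .$$

Since $\kappa\ell^2<\pi^2$, Wirtinger's inequality forces $\chi=0$. Thus $\rho\le\bar\rho$.

If a geodesic passes through $z$, the same comparison holds with equality. So the distance from a vertex of any triangle to a point of the opposite side is at most the corresponding model distance. This is equivalent to the CAT($\kappa$) condition [4, Proposition II.1.7]. $\square$

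**Theorem 4.4.** *Let $M$ be a geodesic space and $\kappa\ge0$. The following conditions are equivalent.*

(a) $\displaystyle\liminf_{r\to0}\,(1-C(r))/r^2\le\kappa/3$.

(b) *There is $r_0>0$ such that every geodesic triangle with sides at most $r_0$ satisfies the CAT($\kappa$) inequality.*

(c) $C(r)\ge r\operatorname{ct}_\kappa(r)$ *for all sufficiently small $r$.*

*Consequently, the limit*

$$\kappa(M)=\lim_{r\to0}\frac{3(1-C(r))}{r^2}\in[0,\infty]$$

*exists, and* (b) *holds if and only if $\kappa\ge\kappa(M)$.*

*Proof.* Example 2.3 shows that (b) implies (c), and (1.2) shows that (c) implies (a).

Assume (a). Choose $D>0$ with $C(D)>0$ and $\kappa D^2<1/100$, and let $B$ be a closed ball of radius $D/2$. By the definition of $C(D)$, every geodesic between points of $B$ stays in $B$, and $B$ is 2-uniformly convex. Since $C_B(r)\ge C_M(r)$, the space $B$ satisfies (4.1). By Lemma 4.3, it is CAT($\kappa$). Every triangle with sides at most $D/2$ lies in such a ball, so (b) holds.

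Let $\kappa_0$ be the lower limit of $3(1-C(r))/r^2$. If $\kappa_0=\infty$, the limit exists trivially. Otherwise (a) holds for $\kappa_0$, and (c) shows that the upper limit is at most $\kappa_0$. The last assertion is the equivalence of (a) and (b). $\square$

**Corollary 4.5.** *Let $M$ be $p$-uniformly convex, with any exponent and parameter, and let $\kappa\ge0$. Then $M$ is CAT($\kappa$) if and only if $\kappa\ge\kappa(M)$. In particular, either $M$ is CAT(0), or there is $c>0$ such that $C(r)\le1-cr^2$ for all small $r$.*

*Proof.* By Alexandrov's patchwork theorem [4, Proposition II.4.9], a space of curvature at most $\kappa$ is CAT($\kappa$) if its geodesics are unique and depend continuously on their endpoints. Combine this with Lemma 2.5 and Theorem 4.4. $\square$

For limits of spaces, one scale in each space is enough.

**Corollary 4.6.** *Let $M_n$ be pointed $p_n$-uniformly convex spaces, with arbitrary exponents and parameters. Suppose that $r_n\to0$ and*

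$$K=\limsup_{n\to\infty}\frac{1-C_{M_n}(r_n)}{r_n^2}<\infty .$$

*Then every ultralimit $M$ of the $M_n$ has curvature at most $6000K$. If $K=0$, then $M$ is CAT(0).*

*Proof.* The space $M$ is geodesic. Fix $R$ with $C':=1-2000KR^2>0$. By Theorem 3.2, inequality (1.1) holds with parameter $C'$ for triples of diameter less than $R$, provided that $m$ is a limit of midpoints.

Suppose that $x,y$ with $|xy|<R$ had two different midpoints. A limit midpoint of these two points would be at distance less than $|xy|/2$ from both $x$ and $y$, which is impossible. Hence (1.1) holds for every midpoint in such triples. Dyadic subdivision then gives $C_M(r)\ge C'$ for $r<R$.

Letting $R\downarrow r$, we get $1-C_M(r)\le2000Kr^2$ for small $r$, and Theorem 4.4 applies. If $K=0$, then $R$ is arbitrary and $C_M\equiv1$. $\square$

*Remark* 4.7. The constants in Theorem 3.2 and Corollary 4.6 are not optimized. We do not know whether $6000K$ can be replaced by $3K$. Negative curvature bounds are not detected by $C(r)$, because $C(r)=1$ in every CAT(0)-space.

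## 5. Application to the proximal point algorithm

Let $M$ be a complete 2-uniformly convex space with parameter $C$. Let $f:M\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. By [5, Theorem 3.2], the resolvent

$$J_\lambda^f(x)=\operatorname*{argmin}_{q\in M}\Big\{f(q)+\frac1{2\lambda}|qx|^2\Big\},\qquad\lambda>0,$$

is well defined. The resolvent estimate in [5, Lemma 3.3] loses a factor $1/C$ at every step. Theorem 4.4 removes this loss whenever $\kappa(M)<\infty$.

Once the first variation formula is available, the argument is that of Ohta and Pálfia [15, Lemma 4.6 and Theorem 5.1], who work in sets of small diameter in CAT($\kappa$)-spaces.

**Corollary 5.1.** *Let $M$ and $f$ be as above, and suppose that $\liminf_{r\to0}(1-C(r))/r^2<\infty$. Let $x_n=J_{\lambda_n}^f(x_{n-1})$ with $\lambda_n>0$. Then for every $z$ with $f(z)<\infty$ and every $n\ge1$,*

$$|zx_n|^2\le|zx_{n-1}|^2-C|x_{n-1}x_n|^2-2\lambda_n\big(f(x_n)-f(z)\big) \tag{5.1}$$

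*and*

$$f(x_n)-f(z)\le\frac{|zx_0|^2}{2\sum_{i=1}^n\lambda_i}. \tag{5.2}$$

*In particular, $f(x_n)\to\inf f$ whenever $\sum_n\lambda_n=\infty$.*

*Proof.* By Corollary 4.5, $M$ is CAT($\kappa$) for some $\kappa$. Let $\eta$ be a unit speed geodesic starting at $a$, and let $q\ne a$. We first check that

$$\frac{d}{ds}\Big|_{0+}|q\eta(s)|=-\cos\angle_a(q,\eta). \tag{5.3}$$

For $q$ near $a$, this is the first variation formula [4, Corollary II.3.6].

For general $q$, let $q_s$ be the point with a fixed small positive parameter on the geodesic from $\eta(s)$ to $q$. By Lemma 2.5, $q_s\to q_0$. The inequality "$\le$" in (5.3) follows from $|q\eta(s)|\le|qq_0|+|q_0\eta(s)|$. For the reverse inequality, convexity of distance functions in small balls gives

$$|q\eta(s)|-|qa|\ge|q_s\eta(s)|-|q_sa|\ge-s\cos\angle_a(q_s,\eta).$$

Angles at the fixed vertex $a$ are continuous [4, Proposition II.3.3], so (5.3) follows.

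Put $x=x_{n-1}$, $a=x_n$ and $\Gamma=|ax||az|\cos\angle_a(x,z)$, with $\Gamma=0$ if $a\in\{x,z\}$. Apply the minimality of $a$, the convexity of $f$ and (5.3) along the geodesic from $a$ to $z$. This gives

$$\Gamma\le\lambda_n\big(f(z)-f(a)\big).$$

Along the geodesic from $a$ to $x$, (2.1) and (5.3) give

$$|zx|^2\ge|za|^2-2\Gamma+C|ax|^2 .$$

Together these inequalities prove (5.1). Since $f(x_n)$ is nonincreasing, summing (5.1) gives (5.2). $\square$
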